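# A Short Proof of Consistency and Asymptotic Normality in a Directed Network Model with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed networks are often modelled by a logistic regression with two parameters per node and a fixed number of bounded covariates. Yan, Jiang, Fienberg and Leng stated four theorems on the consistency and asymptotic normality of the maximum likelihood estimator in this model. We derive all four from one fixed point argument, with no Newton iteration, no profile likelihood and no entrywise approximation of the inverse Fisher information. The statements need two corrections, and examples show that neither can be avoided: the information about the covariate effect must not vanish too quickly, and the bias formula must be amended. When that information per dyad is bounded away from zero, the node parameters may grow like $\tau\log n$ for any $\tau<1/10$, compared with $1/24$ and $1/44$ in the original statements.

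## 1 Introduction

In a directed network, some nodes send or receive many more links than others, and links also depend on observed features of the two endpoints. Yan, Jiang, Fienberg and Leng (2019), henceforth YJFL, studied a model with both effects. On nodes $1,\dots,n$, the edge indicators $a_{ij}$, $i\ne j$, are independent with

$$
P(a_{ij}=1)=\mu(Z_{ij}^\top\gamma+\alpha_i+\beta_j),\qquad \mu(x)=\frac{e^x}{1+e^x}. \tag{1}
$$

Here $\alpha_i$ and $\beta_j$ describe degree heterogeneity, and $\gamma$ is the effect of the covariate vector $Z_{ij}$.

The main result of YJFL is that the maximum likelihood estimator (MLE) is consistent and asymptotically normal, although its dimension grows with $n$. It is stated as four theorems, two for the node parameters and two for $\gamma$. Their proofs combine a convergence analysis of Newton's method, an entrywise approximation of the inverse Fisher information, a uniform law of large numbers for the likelihood, and a third order expansion of the profile score.

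We replace these steps by a single one. Each degree, centred and divided by its variance, gives an explicit guess for the error in the corresponding parameter. This guess nearly solves the likelihood equations. A short bound on weighted least squares coefficients, together with Brouwer's theorem, then places the MLE next to the guess. Existence, both consistency statements and the normal limit for the node parameters follow at once. The limit for $\gamma$ needs, in addition, the mean and variance of one explicit quadratic form.

Two points in the original statements must be repaired. First, Theorems 1–3 of YJFL impose no identification condition on the covariates, and they are false without one. Our condition is implied by their growth assumption together with the invertible limiting information that their Theorem 4 presupposes. Second, the bias in their Theorem 4 needs the opposite sign, and residual covariates in place of raw ones. Section 4 gives counterexamples to the uncorrected statements. Theorem and equation numbers of YJFL refer to the arXiv version.

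### 1.1 Literature review

For undirected networks without covariates, Chatterjee, Diaconis and Sly (2011) proved uniform consistency, and Yan and Xu (2013) proved asymptotic normality. Yan, Leng and Zhu (2016) treated the directed case. The last two papers approximate the inverse Fisher information entry by entry, as Simons and Yao (1999) did for paired comparisons. Graham (2017) added covariates to the undirected model with bounded parameters.

Later work with diverging parameters retains the approximate inverse. Wang, Zhang and Yan (2022) combine it with a two-stage Newton argument for undirected networks, under an explicit condition on the information for $\gamma$. Yan, Li and Zhang (2026) construct an approximate inverse for a penalized estimator in a model with reciprocity.

Fernández-Val and Weidner (2016) obtained the limit law of the common parameter in panel models with two-way effects, through general higher order expansions. Dzemski (2019) carried their method to directed networks. The residual covariates and the form of the bias used below are those of Fernández-Val and Weidner, and we claim no novelty for that formula.

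Our tools also have precedents. Fixed point methods for likelihood equations of growing dimension appear in Haberman (1977). Brouwer's theorem was used for entrywise error bounds by Ravikumar et al. (2011) and, in a Bradley–Terry model, by Li and Xu (2026). Han, Luo and Xu (2026) analyse the Bradley–Terry MLE by comparing it with one Newton step from the truth. Lemma 1 is the classical oscillation argument for Markov kernels (Dobrushin, 1956), and Chatterjee, Diaconis and Sly (2011) use a related contraction. Lemma 2 uses the partial regression of Frisch and Waugh (1933).

Our contribution is the way these are combined. We bound the residual of an explicit guess by concentration, so a crude stability estimate suffices and an accurate inverse is never needed.

Section 2 defines the estimator and Section 3 states the results. Section 4 contains the examples and Section 5 a short discussion. The appendix contains the proofs.

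## 2 Maximum Likelihood Estimation

Let $n\ge3$ and $N=n(n-1)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. Set $\beta_n=0$ and $\theta=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_{n-1})^\top$. The log-likelihood is

$$
\ell(\gamma,\theta)=\sum_{i\ne j}\Big\{a_{ij}(Z_{ij}^\top\gamma+\alpha_i+\beta_j)-\log\big(1+e^{Z_{ij}^\top\gamma+\alpha_i+\beta_j}\big)\Big\}.
$$

As in YJFL, the MLE $(\hat\gamma,\hat\theta)$ maximizes $\ell$ over $\Gamma\times\mathbb R^{2n-1}$, where $\Gamma\subset\mathbb R^p$ is a fixed compact set.

The following assumptions hold throughout. The dimension $p$ is fixed, and the covariates are nonrandom with $\|Z_{ij}\|\le\kappa$ for a constant $\kappa$. The true value $\gamma^*$ is a fixed interior point of $\Gamma$. The covariates and the true value $\theta^*$ may change with $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

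Put

$$
\pi_{ij}=Z_{ij}^\top\gamma^*+\alpha_i^*+\beta_j^*,\qquad p_{ij}=\mu(\pi_{ij}),\qquad w_{ij}=p_{ij}(1-p_{ij}),\qquad m=\min_{i\ne j}w_{ij}.
$$

Since $e^{-|x|}/4\le\mu'(x)\le1/4$, we have

$$
c\,e^{-2\|\theta^*\|_\infty}\le m\le 1/4. \tag{2}
$$

An *array* is a vector $f=(f_{ij})_{i\ne j}\in\mathbb R^N$. Its $2n$ *lines* are its rows, numbered $1,\dots,n$, and its columns, numbered $n+1,\dots,2n$. Let $g_k$ and $v_k$ be the sums of $(a_{ij})$ and $(w_{ij})$ over line $k$. Thus $g_k$ is an out-degree or an in-degree, and $v_k$ is its variance. Define

$$
r_k=\frac{g_k-\mathbb Eg_k}{v_k},\qquad \nu=(n-1)m,
$$

and note that $\nu\le v_k\le(n-1)/4$.

## 3 Theoretical Properties

### 3.1 Characterization of the Fisher information matrix

We treat the Fisher information as the Gram matrix of a weighted regression. Give arrays the inner product $\langle f,f'\rangle=\sum_{i\ne j}w_{ij}f_{ij}f'_{ij}$, and let $W=\operatorname{diag}(w_{ij})$. Define the line means of $f$ and their largest size by

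$$
\bar f_k=\frac1{v_k}\sum_{(i,j)\in\text{line }k}w_{ij}f_{ij},\qquad \rho(f)=\max_{1\le k\le2n}|\bar f_k|.
$$

Let $T\theta$ be the array $(\alpha_i+\beta_j)$.

**Lemma 1.** *Every $\theta\in\mathbb R^{2n-1}$ satisfies $\|\theta\|_\infty\le2\rho(T\theta)/m$.*

The range of $T$ is spanned by the indicators of the $2n$ lines, so orthogonal projection onto it preserves line means. Let $\tilde Z_{ij}\in\mathbb R^p$ be the residual after projecting each coordinate of $Z$ onto this range. Applying Lemma 1 to the projections gives

$$
\max_{i\ne j}\|\tilde Z_{ij}\|\le C/m. \tag{3}
$$

With $Z$ viewed as an $N\times p$ matrix, the information per dyad for $\gamma$ is

$$
I_n=\frac1N\sum_{i\ne j}w_{ij}\tilde Z_{ij}\tilde Z_{ij}^\top
=\frac1N\big\{Z^\top WZ-Z^\top WT(T^\top WT)^{-1}T^\top WZ\big\}.
$$

This is the matrix in equation (10) of YJFL, evaluated at the true parameter. Its smallest eigenvalue $\lambda_n$ satisfies $\lambda_n\le\kappa^2$.

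When $\lambda_n>0$, put $U_{ij}=(NI_n)^{-1/2}\tilde Z_{ij}$. The $p$ coordinate arrays of $U$ are orthonormal and are orthogonal to the range of $T$. Write $\langle U,f\rangle=\sum_{i\ne j}w_{ij}U_{ij}f_{ij}\in\mathbb R^p$, and define the seminorm

$$
[f]=\rho(f)+\|\langle U,f\rangle\|/n.
$$

Bessel's inequality gives

$$
\|\langle U,f\rangle\|\le n\|f\|_\infty,\qquad [f]\le2\|f\|_\infty. \tag{4}
$$

Finally, for $\delta=(\gamma,\theta)$ put $X\delta=Z\gamma+T\theta$ and $\|\delta\|_*=\kappa\|\gamma\|+2\|\theta\|_\infty$, so that $\|X\delta\|_\infty\le\|\delta\|_*$. The full Fisher information is $X^\top WX$.

**Lemma 2.** *If $\lambda_n>0$, then $X$ is injective, and the least squares map $L=(X^\top WX)^{-1}X^\top W$ satisfies*

$$
\|Lf\|_*\le K[f]\quad\text{for every array }f,\qquad K=\frac{13\kappa}{m\sqrt{\lambda_n}}.
$$

### 3.2 Asymptotic results

All results are proved under the condition

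$$
\frac{n\,m^5\lambda_n}{(\log n)^3}\longrightarrow\infty. \tag{5}
$$

We take $n$ large enough that $\lambda_n>0$.

**Remark 1.** Suppose $\|\theta^*\|_\infty\le\tau\log n$, so that $m\ge cn^{-2\tau}$ by (2). If $\lambda_n$ is bounded away from zero, and in particular if $I_n$ has an invertible limit, then (5) holds for every $\tau<1/10$. This includes the ranges $\tau<1/24$ and $\tau<1/44$ of YJFL. Within those ranges, (5) holds whenever $\lambda_n\ge n^{-7/12}$.

Let $\sigma_k=1$ for $k\le n$ and $\sigma_k=-1$ for $k>n$. The limiting covariance in YJFL is the matrix $S$ with entries

$$
s_{kl}=\frac{\mathbf 1\{k=l\}}{v_k}+\frac{\sigma_k\sigma_l}{v_{2n}},\qquad 1\le k,l\le2n-1.
$$

Our guess for the error $\hat\delta=(\hat\gamma-\gamma^*,\hat\theta-\theta^*)$ is $\delta^0=(0,\theta^0)$, where

$$
\theta_k^0=r_k+\sigma_kr_{2n},\qquad 1\le k\le2n-1.
$$

The corresponding array $h^0=X\delta^0$ has entries $h^0_{ij}=r_i+r_{n+j}$ for all $i\ne j$. Put $\varepsilon=(\log n/\nu)^{1/2}$. The next result says that the guess is accurate to second order in $\varepsilon$.

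**Proposition 1.** *Under (5), with probability tending to one, the MLE exists, is the unique maximizer of $\ell$ on all of $\mathbb R^{p+2n-1}$, and satisfies*

$$
\|\hat\delta\|_*\le17\varepsilon,\qquad \|\hat\delta-\delta^0\|_*\le CK\varepsilon^2.
$$

The following four theorems are numbered as in YJFL. We begin with consistency.

**Theorem 1.** *Under (5), the MLE exists and is unique with probability tending to one, and*

$$
\|\hat\theta-\theta^*\|_\infty=O_p\Big(\sqrt{\frac{\log n}{nm}}\Big)=o_p(1).
$$

*In particular, the error is $O_p\big(e^{\|\theta^*\|_\infty}\sqrt{\log n/n}\big)$. For every observed network and every $\gamma$, the function $\ell(\gamma,\cdot)$ has at most one maximizer. If $\Gamma$ is convex, the MLE is unique whenever it exists.*

The corresponding rate in YJFL has $e^{8\|\theta^*\|_\infty}$ in place of $e^{\|\theta^*\|_\infty}$.

**Theorem 2.** *Under (5),*

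$$
\|\hat\gamma-\gamma^*\|=O_p\Big(\frac{\log n}{nm^2\sqrt{\lambda_n}}\Big)=o_p(1).
$$

The guess $\theta^0$ is linear in the independent edges, which gives the limit law of the node parameters.

**Theorem 3.** *Assume (5) and fix $k\ge1$. Let $J\subset\{1,\dots,2n-1\}$ be a nonrandom set of $k$ indices, possibly depending on $n$, and let $S_J$ be the corresponding principal submatrix of $S$. Then*

$$
S_J^{-1/2}(\hat\theta-\theta^*)_J\xrightarrow{d}\mathcal N(0,\mathrm{Id}_k).
$$

For $\hat\gamma$, the square of the guess is not negligible. Its mean produces the bias term

$$
B_n=-\frac1{2\sqrt N}\sum_{i\ne j}w_{ij}(1-2p_{ij})\,\tilde Z_{ij}\Big(\frac1{v_i}+\frac1{v_{n+j}}\Big). \tag{6}
$$

**Theorem 4.** *Under (5),*

$$
I_n^{1/2}\big\{\sqrt N(\hat\gamma-\gamma^*)-I_n^{-1}B_n\big\}\xrightarrow{d}\mathcal N(0,\mathrm{Id}_p).
$$

*If also $I_n\to I_*$ with $I_*$ invertible and $B_n\to B_*$, then*

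$$
\sqrt N(\hat\gamma-\gamma^*)\xrightarrow{d}\mathcal N(I_*^{-1}B_*,\,I_*^{-1}).
$$

**Remark 2.** Equation (24) of YJFL defines $B_*$ as the limit of (6) with $-\tilde Z_{ij}$ replaced by $Z_{ij}$. That version cannot hold in general. Adding a constant to a covariate leaves $\hat\gamma$ and (6) unchanged but can change their expression, as Example 1 shows.

## 4 Two Examples

Take $p=1$, $\Gamma=[-1,1]$, $\gamma^*=0$, $\alpha_i^*=-\log3$ and $\beta_j^*=0$. Whatever the covariate, $p_{ij}=1/4$ and $w_{ij}=3/16$.

Consider first the covariate $Y_{ij}=(-1)^{i+j}$. Its line means are $O(1/n)$, so Lemma 1 gives $\tilde Y_{ij}=Y_{ij}+O(1/n)$ and $I_n\to3/16$. Also $B_n=0$, because the $p_{ij}$ are constant and the residuals sum to zero. Denote the MLE for this covariate by $(\hat\gamma',\hat\alpha',\hat\beta')$. Theorems 3 and 4 give

$$
\hat\alpha_1'-\alpha_1^*=O_p(n^{-1/2}),\qquad n\hat\gamma'\xrightarrow{d}\mathcal N(0,16/3).
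$$

Now take $Z_{ij}=1+tY_{ij}$ with $0<t\le1$. This only reparametrizes the model, and $\lambda_n\sim3t^2/16$. With probability tending to one, the unrestricted maximizer of $\ell$ has

$$
\hat\gamma=\hat\gamma'/t,\qquad \hat\alpha_i=\hat\alpha_i'-\hat\gamma'/t. \tag{7}
$$

It is the MLE whenever $|\hat\gamma'|\le t$.

**Example 1 (the bias).** For $t=1$, the covariates $Y$ and $Z$ give the same estimator of $\gamma$ and the same law for the network. The formula of YJFL gives $B_*=0$ for $Y$ and $B_*=1/2$ for $Z$. It therefore assigns the two asymptotic means $0$ and $8/3$ to the same statistic $\sqrt N\hat\gamma$. Formula (6) gives $0$ in both cases.

**Example 2 (the information condition).** Let $t=n^{-s}$. The covariates and parameters are bounded, and $X$ has full rank for large $n$. Condition (5) holds for $0\le s<1/2$.

For $1/2<s<1$, the maximizer (7) is the MLE with probability tending to one, and

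$$
n^{1-s}(\hat\alpha_1-\alpha_1^*)\xrightarrow{d}\mathcal N(0,16/3).
$$

The error is thus of larger order than $\sqrt{\log n/n}$, and the conclusions of Theorems 1 and 3 fail. For $s=1$, the probability that $\hat\gamma\in[1/2,1]$ stays bounded away from zero, so $\hat\gamma$ is not consistent.

## 5 Discussion

One expansion, Proposition 1, yields all four theorems, and only Theorem 4 uses the whole of condition (5). The proofs of Theorems 1 and 2 need only $K\varepsilon\to0$, that is, $\log n=o(nm^3\lambda_n)$. The proof of Theorem 3 needs only $\sqrt nK\varepsilon^2\to0$, that is, $(\log n)^2=o(nm^4\lambda_n)$.

For bounded parameters, (5) asks that $\lambda_n$ be of larger order than $(\log n)^3/n$. Example 2 shows that this power of $n$ cannot be improved in Theorems 1 and 3. We do not claim that the powers of $m$ are optimal, and we have not studied the estimation of $B_n$.

## 6 Appendix: Proofs for theorems

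Besides the Cramér–Wold device and Slutsky's lemma, we use three classical results.

- **Brouwer's theorem.** A continuous map of a closed ball in a finite-dimensional normed space into itself has a fixed point.
- **Bernstein's inequality.** Let $Y$ be a sum of independent centred variables, each bounded by $t$ in absolute value, with $\operatorname{Var}Y\le s^2$. Then $P(|Y|>s\sqrt{2x}+tx)\le2e^{-x}$ for all $x>0$.
- **Lindeberg's theorem.** A sequence of such sums converges in law to $\mathcal N(0,1)$ if $\operatorname{Var}Y\to1$ and $t\to0$.

Condition (5) is equivalent to $nK\varepsilon^3\to0$. Since $K\ge1$ and $n\varepsilon^2\ge\log n\ge1$,

$$
\varepsilon\le K\varepsilon\le\sqrt nK\varepsilon^2\le nK\varepsilon^3\to0. \tag{8}
$$

Since $\lambda_n\le\kappa^2$, condition (5) also gives $nm^5\to\infty$.

### 6.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $f=T\theta$ and $\rho=\rho(f)$. By the definition of a row mean,

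$$
\alpha_i=\bar f_i-\sum_{j\ne i}\frac{w_{ij}}{v_i}\beta_j. \tag{9}
$$

The weights $w_{ij}/v_i$ sum to one, and each is at least $4m/(n-1)$. The weights of two different rows therefore have common mass at least $4m(n-2)/(n-1)\ge2m$. This mass cancels when we subtract two instances of (9). Writing $\operatorname{osc}$ for the largest of the $n$ entries minus the smallest, we get

$$
\operatorname{osc}\alpha\le2\rho+(1-2m)\operatorname{osc}\beta.
$$

The columns give the same inequality with $\alpha$ and $\beta$ exchanged. Hence the larger of the two oscillations is at most $\rho/m$. Since $\beta_n=0$, we have $|\beta_j|\le\rho/m$. Then (9) gives $|\alpha_i|\le\rho+\rho/m\le2\rho/m$. ∎

*Proof of Lemma 2.* Let $\delta=(\gamma,\theta)$ and $h=X\delta$. Since $U$ is orthogonal to the range of $T$,

$$
\langle U,X\delta\rangle=(NI_n)^{1/2}\gamma. \tag{10}
$$

Thus $\|\gamma\|\le n[h]/\sqrt{N\lambda_n}\le2[h]/\sqrt{\lambda_n}$. Lemma 1 applied to $T\theta=h-Z\gamma$ gives

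$$
\|\theta\|_\infty\le\frac2m\big(\rho(h)+\kappa\|\gamma\|\big)\le\frac{6\kappa}{m\sqrt{\lambda_n}}[h].
$$

Together these give $\|\delta\|_*\le K[X\delta]$, so $X$ is injective.

For any array $f$, the residual $f-XLf$ is orthogonal to the range of $X$. That range contains the line indicators and the coordinates of $U$. Hence $[XLf]=[f]$, and the claim follows on taking $\delta=Lf$. ∎

### 6.2 Proofs of Proposition 1 and Theorems 1 and 2

*Step 1: the likelihood equations.* Define the arrays

$$
\xi_{ij}=\frac{a_{ij}-p_{ij}}{w_{ij}},\qquad R(h)_{ij}=\frac{\mu(\pi_{ij}+h_{ij})-p_{ij}}{w_{ij}}-h_{ij}.
$$

The gradient of $\ell$ at $(\gamma^*,\theta^*)+\delta$ is

$$
X^\top W\{\xi-X\delta-R(X\delta)\}. \tag{11}
$$

It vanishes exactly when $\delta$ is a fixed point of $\Phi(\delta)=L\{\xi-R(X\delta)\}$.

We have $\mu''=\mu'(1-2\mu)$ and $\mu'''=\mu'(1-6\mu')$. Therefore $|(\log\mu')'|\le1$ and $|\mu'''(\pi_{ij}+x)|\le e^{|x|}w_{ij}$. For $|h_{ij}|\le1$, Taylor's theorem gives

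$$
\big|R(h)_{ij}-(\tfrac12-p_{ij})h_{ij}^2\big|\le\tfrac12|h_{ij}|^3,\qquad\text{and hence}\qquad |R(h)_{ij}|\le h_{ij}^2. \tag{12}
$$

*Step 2: the residual of the guess.* We claim that, with probability tending to one,

$$
\|\delta^0\|_*\le16\varepsilon,\qquad [\xi-h^0]\le5\varepsilon^2. \tag{13}
$$

Each $r_k$ has variance at most $1/\nu$, and its independent summands are bounded by $1/\nu$. Since $\bar\xi_i=r_i$, the mean of $\xi-h^0$ over row $i$ equals

$$
-\sum_{j\ne i}\frac{w_{ij}}{v_i}\,r_{n+j}.
$$

The $r_{n+j}$ depend on disjoint sets of edges, and the weights sum to one and are at most $1/\nu$. This row mean therefore has variance at most $1/\nu^2$, and the summand of each edge is bounded by $1/\nu$. The same holds for the column means.

Apply Bernstein's inequality with $x=2\log n$ to these $4n$ sums. For large $n$, outside an event of probability at most $8/n$,

$$
\max_k|r_k|\le2\varepsilon+2\varepsilon^2\le4\varepsilon,\qquad \rho(\xi-h^0)\le4\varepsilon^2.
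$$

Next, $h^0$ lies in the range of $T$, so

$$
\langle U,\xi-h^0\rangle=\langle U,\xi\rangle=\sum_{i\ne j}U_{ij}(a_{ij}-p_{ij}).
$$

This vector has mean zero and covariance $\mathrm{Id}_p$. Since $n\varepsilon^2\to\infty$, Chebyshev's inequality shows that its norm is at most $n\varepsilon^2$ with probability tending to one. This proves (13).

*Step 3: the fixed point.* Suppose that (13) holds and $\|\delta\|_*\le17\varepsilon$. Since $Lh^0=\delta^0$, Lemma 2 together with (4), (12) and (8) gives, for large $n$,

$$
\|\Phi(\delta)-\delta^0\|_*\le K\,[\xi-h^0-R(X\delta)]\le K\{5\varepsilon^2+2(17\varepsilon)^2\}\le\varepsilon. \tag{14}
$$

So $\Phi$ maps the ball $\|\delta\|_*\le17\varepsilon$ into itself. By Brouwer's theorem it has a fixed point $\hat\delta$ there, and (14) gives $\|\hat\delta-\delta^0\|_*\le CK\varepsilon^2$.

Because $X$ is injective and $\mu'>0$, the function $\ell$ is strictly concave for every observed network. The stationary point $(\gamma^*,\theta^*)+\hat\delta$ is therefore its unique global maximizer. Its $\gamma$-component is within $17\varepsilon/\kappa$ of the interior point $\gamma^*$, so it lies in $\Gamma$ for large $n$. This proves Proposition 1.

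The rates in Theorem 1 follow from $\|\hat\delta\|_*\le17\varepsilon$ and (2), and its uniqueness statements follow from strict concavity. Theorem 2 follows from $\|\hat\delta-\delta^0\|_*\le CK\varepsilon^2$, because the $\gamma$-component of $\delta^0$ is zero. ∎

### 6.3 Proof of Theorem 3

The matrix $S_J-\operatorname{diag}(1/v_l:l\in J)$ is positive semidefinite, so $S_J^{-1/2}$ has operator norm at most $\sqrt n$. By Proposition 1 and (8), we may therefore replace $(\hat\theta-\theta^*)_J$ by $\theta_J^0$.

Fix a unit vector $u\in\mathbb R^k$ and put $y=S_J^{-1/2}u$. Then

$$
y^\top\theta_J^0=\sum_{l\in J\cup\{2n\}}c_l\sqrt{v_l}\,r_l,
$$

where $c_l=y_l/\sqrt{v_l}$ for $l\in J$ and $c_{2n}=\sum_{l\in J}\sigma_ly_l/\sqrt{v_{2n}}$. These coefficients satisfy $\sum_lc_l^2=y^\top S_Jy=1$.

The variables $\sqrt{v_l}\,r_l$ have variance one. Two lines share at most one edge, so their covariances lie in $[0,1/\nu]$. As $\nu\to\infty$, it follows that $\operatorname{Var}(y^\top\theta_J^0)\to1$. Each edge lies on two lines, so its summand is bounded by $2/\sqrt\nu\to0$. Lindeberg's theorem and the Cramér–Wold device complete the proof. ∎

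### 6.4 Proof of Theorem 4

Fix a unit vector $u\in\mathbb R^p$ and let $z_{ij}=u^\top U_{ij}$. The array $z$ lies in the range of $X$, and $\langle z,z\rangle=1$. Put $\hat h=X\hat\delta$. On the event of Proposition 1 the gradient (11) vanishes at $\hat\delta$, so (10) gives

$$
u^\top(NI_n)^{1/2}(\hat\gamma-\gamma^*)=\langle z,\xi\rangle-\langle z,R(\hat h)\rangle. \tag{15}
$$

*The linear term.* The sum $\langle z,\xi\rangle=\sum_{i\ne j}z_{ij}(a_{ij}-p_{ij})$ has variance one. By (3) and (5), its summands are bounded by $C/(nm\sqrt{\lambda_n})\to0$. It therefore converges in law to $\mathcal N(0,1)$.

*The remainder.* Proposition 1 gives $\|\hat h\|_\infty\le17\varepsilon$ and $\|\hat h-h^0\|_\infty\le CK\varepsilon^2=o(\varepsilon)$. By (12),

$$
R(\hat h)_{ij}=(\tfrac12-p_{ij})(h_{ij}^0)^2+O(K\varepsilon^3)
$$

uniformly in $i\ne j$. By (4) and (8), it follows that $\langle z,R(\hat h)\rangle=Q+o_p(1)$, where

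$$
Q=\sum_{i\ne j}q_{ij}(r_i+r_{n+j})^2,\qquad q_{ij}=w_{ij}(\tfrac12-p_{ij})z_{ij}.
$$

Note that $\sum q_{ij}^2\le\langle z,z\rangle=1$, and so $\sum|q_{ij}|\le n$.

*The mean of $Q$.* Row $i$ and column $j$ share only the edge $(i,j)$, so

$$
\mathbb E(r_i+r_{n+j})^2=\frac1{v_i}+\frac1{v_{n+j}}+\frac{2w_{ij}}{v_iv_{n+j}}.
$$

Comparing with (6), and using $nm^2\to\infty$, we obtain

$$
\mathbb EQ=-u^\top I_n^{-1/2}B_n+O(n/\nu^2)=-u^\top I_n^{-1/2}B_n+o(1).
$$

*The variance of $Q$.* Let $e$ range over ordered pairs of distinct nodes. For $Y=\sum_es_e(a_e-p_e)$ and $Y'=\sum_et_e(a_e-p_e)$, expanding the fourth moment gives

$$
\operatorname{Cov}(Y^2,Y'^2)=2\Big(\sum_es_et_ew_e\Big)^2+\sum_es_e^2t_e^2\,w_e(1-6w_e).
$$

If all coefficients are at most $2/\nu$ in absolute value and the two sums have $d$ edges in common, this is at most $6d^2/\nu^4$ in absolute value.

Each $h^0_{ij}$ is such a sum, over row $i$ and column $j$. Fix $(i,j)$. There are at most $2n$ pairs $(k,l)$ with $k=i$ or $l=j$, and for these $d\le2n$. For every other pair, $h^0_{ij}$ and $h^0_{kl}$ can share only the edges $(i,l)$ and $(k,j)$, so $d\le2$. Using $2|q_eq_{e'}|\le q_e^2+q_{e'}^2$ and $\sum q_e^2\le1$, we get

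$$
\operatorname{Var}Q\le\max_e\sum_{e'}\big|\operatorname{Cov}\big((h_e^0)^2,(h_{e'}^0)^2\big)\big|
\le\frac{6(8n^3+4n^2)}{\nu^4}=O\Big(\frac1{nm^4}\Big)\to0.
$$

Thus $Q=-u^\top I_n^{-1/2}B_n+o_p(1)$, and (15) becomes

$$
u^\top I_n^{1/2}\big\{\sqrt N(\hat\gamma-\gamma^*)-I_n^{-1}B_n\big\}=\langle z,\xi\rangle+o_p(1).
$$

The Cramér–Wold device gives the first assertion, and Slutsky's lemma gives the second. ∎
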